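# The Price of Many Budgets and of Short Memory in Cancellation-Free Constrained SquareCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with $K$ actions and $m$ budgets that apply in every context. Each cost is learned by its own online regression oracle with error $U$. Let $\rho=\sqrt{KTU}$. For one budget with Slater margin $\delta$, Pandit, Ganguly and Ghosh (2026) obtain cancellation-free violation $O(\rho)$ and regret $O(\rho/\delta)$, using a rule that sees only the current estimates. They leave several budgets open.

We show that neither the rate nor the design carries over. At violation $O(\rho)$, a rule that sees only the current estimates has regret $\Omega(\sqrt m\,\rho/\delta)$. The optimal regret over all learners is $\Theta(\rho\log m/\delta)$, even for known finite classes. We also determine the trade-off between these extremes. For a rule that remembers the last $T/k$ rounds, $1\le k\le m$, the optimal regret at violation $V\ge\rho\sqrt k$ is, in the nontrivial range,
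$$\Theta\Big(k\log\frac{4m}{k}\cdot\frac{\rho^2T}{V(V+\delta T)}\Big).$$
The matching algorithm does not know $\delta$.

## 1 Introduction

In a constrained contextual bandit, a learner sees a context, picks an action, and observes a loss and some costs. It wants a small loss with expected costs within budget. A guarantee is *cancellation-free* if it sums the positive parts of the per-round excesses, so that a good round cannot pay for a bad one.

**Many safety limits.** A supervisor that chooses among controllers rarely has just one limit. A building has a comfort requirement for each zone, and a drone has a clearance requirement for each obstacle. The natural design fits one regression model per limit. We ask how much performance is lost as the number $m$ of limits grows.

**Regression oracles and memoryless rules.** For $m=1$, Pandit et al. (2026) run SquareCB with a cost weight that is recomputed from scratch in each round. Their method has no queue and no dual iterate, which is how it avoids carrying slack forward. Two questions arise for larger $m$. Can the rule remain memoryless? Does $m$ enter only through a union bound over the oracles, which adds $\log m$ to $U$? The answer to both is no.

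**Our approach.** Suppose that an attractive action is predicted to exceed one budget slightly. Avoiding it is costly if the prediction is wrong, and playing it is costly if the prediction is right. A memoryless rule cannot tell whether one oracle has raised the same alarm $T$ times or $m$ oracles have taken turns raising false ones. It therefore pays for the errors of all $m$ oracles.

Memory removes most of this cost, but not all of it. We arrange the budgets in a tournament with $\log_2m$ levels. The budgets eliminated at each level bring fresh estimation error, while the winner collects violation from many levels.

**Contributions.**

- **All learners.** For classes of size $N\ge\max\{m,T^{40}\}$ and a constant margin, the minimax value of the larger of regret and violation is $\Theta(\sqrt{KT\log N\cdot\log m})$. The two logarithms multiply. For $K\ge3$ this also holds for signed regret (Theorem 13, Corollary 14).
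- **Short memory.** Remembering only $T/k$ rounds multiplies the effective oracle error by $k\log(4m/k)$, which ranges from order $\log m$ to order $m$ (Theorem 11, Corollary 14). Memoryless rules lose a polynomial factor even with one context and two actions (Proposition 10).
- **A matching algorithm.** It attains these bounds for adversarial contexts and an unknown margin (Theorem 8).

### 1.1 Related Work

SquareCB is due to Foster and Rakhlin (2020), and its log-barrier form to Foster et al. (2020). Han et al. (2023) and Slivkins et al. (2024) extend it to several long-term constraints with i.i.d. contexts. For $m$ separately modelled costs, the upper bounds of Han et al. grow as $\sqrt m$, while their lower bounds do not grow with $m$.

The closest works are Pandit et al. (2026) and Sarkar and Sinha (2026). Both treat one constraint with adversarial contexts. The latter obtain signed regret $O(\rho)$ and cancellation-free violation $O(\rho\log T)$ without a margin. Our algorithm takes per-round complementary slackness from the first paper. From the second it takes the hinge penalty and a weight that grows with the predicted excess.

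Exponential weights over resources and halving adversaries are classical in online routing and load balancing (Awerbuch et al., 1993; Azar et al., 1995). We apply them with estimation error as the adversary's capacity. Hiding one informative expert among many random ones is a standard device for bandits with expert advice (Kale, 2014; see also Chase et al., 2025). We analyze our version by a truncated second-moment argument. We know of no earlier lower bound for the present problem that grows with $m$ or accounts for memory.

## 2 Problem Setup

**Protocol.** In each round $t\le T$, the learner sees a context $x_t$, which may be chosen adversarially. It selects a distribution $p_t$ on $K\ge2$ actions and draws $a_t\sim p_t$. It then observes a loss and $m$ costs, all in $[0,1]$. Their conditional means are $f_i^*(x_t,a_t)$, where $i=0$ is the loss and $i\in[m]$ are the costs. The noise in different costs may be dependent. We write $f_{i,t}=f_i^*(x_t,\cdot)$.

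**Performance measures.** Given budgets $b_i\in[0,1]$, let
$$\mathrm{OPT}_t=\min\{\langle p,f_{0,t}\rangle:\ \langle p,f_{i,t}\rangle\le b_i\text{ for all }i\in[m]\}.$$
The cancellation-free regret and violation are
$$\mathrm{Reg}^+=\sum_t(\langle p_t,f_{0,t}\rangle-\mathrm{OPT}_t)^+,\qquad \mathrm{Viol}=\max_{i\in[m]}\sum_t(\langle p_t,f_{i,t}\rangle-b_i)^+.$$
The signed regret $\mathrm{Reg}$ is the first sum without the positive parts.

**Regression oracles.** Before $p_t$ is chosen, oracle $i$ reports $\hat f_{i,t}\in[0,1]^K$. Its error in that round is $e_{i,t}=\sum_ap_t(a)(\hat f_{i,t}(a)-f_{i,t}(a))^2$.

**Assumption 1 (Oracles).** For a known $U\ge1$, we have $\sum_te_{i,t}\le U$ for $i=0,\dots,m$.

If each $f_i^*$ lies in a known class of size at most $N$, standard oracles satisfy this with probability $1-\zeta$ for $U=O(\log(Nm/\zeta))$. See Foster and Rakhlin (2020) and Pandit et al. (2026, Section 2), and take a union bound.

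**Assumption 2 (Margin).** For some $\delta\in[0,1]$, every round has a distribution $p^s_t$ with $\langle p_t^s,f_{i,t}\rangle\le b_i-\delta$ for all $i\in[m]$.

The case $\delta=0$ is plain feasibility.

**Definition 3 (Recall).** A reduction has *recall $H$* if $p_t$ is a function of $t$ and of the estimates $(\hat f_{i,s})_{i=0}^m$ from rounds $t-H<s\le t$. The function may depend on all problem parameters. A reduction with recall $1$ is *memoryless*.

The per-context algorithm of Pandit et al. is memoryless. Throughout, we write
$$\rho=\sqrt{KTU},\qquad \Psi(d,V)=\frac{d\,\rho^2\,T}{V(V+\delta T)},\qquad L_k=\log_2\frac{4m}{k}.$$

**Parameters.** Our algorithm takes a target $V\in(0,T]$ and an integer $k\in[m]$. It sets
$$\epsilon=\frac\rho T,\qquad \nu=\frac VT,\qquad \kappa=\frac UV,\qquad \tau_0=\frac{\nu}{L_k},\qquad B=\frac{V}{kL_k}.$$

## 3 The Algorithm

We merge the $m$ budgets into one convex constraint and rectify that constraint in each round. The merging weights record past excess and never record slack.

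### 3.1 From estimates to distributions

Given weights $w_{i,t}>0$, define
$$\psi_{i,t}(p)=(\langle p,\hat f_{i,t}\rangle-b_i-\nu+\kappa)^+,\qquad h_t(p)=\sum_{i=1}^mw_{i,t}\psi_{i,t}(p).$$
For $\mu\in[0,1]$ and $\tau\ge\tau_0$, let $p^{\mu,\tau}$ minimize over the simplex
$$(1-\mu)\langle p,\hat f_{0,t}\rangle+\mu h_t(p)-\frac{(1-\mu)\epsilon+\mu\tau}{K}\sum_a\log p(a).\tag{1}$$

### 3.2 Choosing the weight and the tolerance

**Definition 4 (Played distribution).** Set $p_t=p^{\mu,\tau}$, where:

1. If $h_t(p^{0,\tau_0})\le\tau_0$, take $(\mu,\tau)=(0,\tau_0)$.
2. Otherwise, if $h_t(p^{1,\tau_0})<\tau_0$, take $\tau=\tau_0$ and the least $\mu$ with $h_t(p^{\mu,\tau_0})=\tau_0$.
3. Otherwise, take $\mu=1$ and the least $\tau\ge\tau_0$ with $h_t(p^{1,\tau})=\tau$.

**Proposition 5 (Existence).** The pair $(\mu,\tau)$ exists. It satisfies $h_t(p_t)\le\tau$ and $\mu(h_t(p_t)-\tau)=0$.

The proof is in Appendix A. The analysis applies to any root in cases 2 and 3, so a root found by bisection serves equally well.

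> **Algorithm: Rectified SquareCB for many budgets.** For $t=1,\dots,T$:
>
> 1. If $t-1$ is a multiple of $\lceil T/k\rceil$, start a new epoch and set all $w_{i,t}=k/m$.
> 2. Compute $p_t$ by Definition 4, play $a_t\sim p_t$, and update the oracles.
> 3. Set $w_{i,t+1}=w_{i,t}(1+\psi_{i,t}(p_t)/B)$. If $k=m$, keep all weights equal to $1$ instead.

The algorithm has recall $\lceil T/k\rceil$, and it is memoryless when $k=m$.

## 4 The Per-Round Guarantee

Write $D=\nu+\delta$, and let $E_t=\sum_{i=1}^mw_{i,t}e_{i,t}$ be the weighted cost error.

**Lemma 6 (One round).** If Assumption 2 holds and $\kappa\le D/2$, then
$$h_t(p_t)\le\tau_0+\frac{KE_t}{2D},\tag{2}$$
$$\langle p_t,f_{0,t}\rangle-\mathrm{OPT}_t\le\epsilon+\frac{Ke_{0,t}}{\epsilon}+\frac{\kappa}{D}+\frac{KE_t}{4\tau_0D}.\tag{3}$$

The proof is in Appendix A.

## 5 Total Weight and the Upper Bound

The cost oracles enter Lemma 6 only through $E_t$. It therefore suffices to control $A=\sum_i\max_{t\le T}w_{i,t}$.

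In this section $\Psi=\Psi(kL_k,V)$, and we assume $\Psi\le T/2$. Since $K,L_k\ge2$ and $D\le2$, the definitions give
$$\frac{KU}{BD}=\frac\Psi T\le\frac12,\qquad \frac\kappa D\le\frac{\Psi}{4T}\le\frac18,\qquad \psi_{i,t}\le2\le B.\tag{4}$$

**Lemma 7 (Total weight).** Under Assumptions 1 and 2, $\sum_tE_t\le3kU$ and $\sum_th_t(p_t)\le2kB$.

*Proof.* Assumption 1 gives $\sum_tE_t\le UA$. By (2) and (4),
$$\frac1B\sum_th_t(p_t)\le\frac{T\tau_0}{B}+\frac{KUA}{2BD}\le k+\frac A4.$$
Each weight is at most $k/m$ plus the sum of all its increments. The increments in round $t$ total at most $h_t(p_t)/B$. Hence $A\le2k+A/4$, so $A\le8k/3$, and both claims follow. ∎

**Theorem 8 (Upper bound).** Under Assumptions 1 and 2, if $\Psi(kL_k,V)\le T/2$, then
$$\mathrm{Viol}\le3V,\qquad \mathrm{Reg}^+\le2\rho+\Psi(kL_k,V).$$

*Proof.* The right side of (3) is nonnegative, so it also bounds the positive part of the left side. Summing, and using (4) and Lemma 7,
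$$\mathrm{Reg}^+\le2\rho+\frac\Psi4+\frac{3kKU}{4\tau_0D}=2\rho+\Psi.$$

Now fix $i$. We claim that $\sum_t\psi_{i,t}(p_t)\le V$. If $k=m$, all weights are $1$ and $2kB=V$, so the claim follows from Lemma 7.

If $k<m$, let $\Delta_r$ be the sum of $h_t(p_t)/B$ over epoch $r$. During that epoch, weight $i$ grows from $k/m$ to at most $k/m+\Delta_r$. There are at most $k$ epochs, and $\sum_r\Delta_r\le2k$. Using $x\le\log_2(1+x)$ on $[0,1]$ and then concavity,
$$\sum_t\psi_{i,t}(p_t)\le B\sum_r\log_2\Big(1+\frac{m\Delta_r}{k}\Big)\le Bk\log_2\Big(1+\frac{2m}k\Big)\le V.$$

Finally,
$$\langle p_t,f_{i,t}\rangle-b_i\le\psi_{i,t}(p_t)+\nu+\sqrt{e_{i,t}}-\kappa\le\psi_{i,t}(p_t)+\nu+\frac{e_{i,t}}{4\kappa}.$$
The right side is nonnegative and sums to at most $V+V+V/4$. ∎

Taking $k=1$ and $V=\rho$ gives violation at most $3\rho$ and regret at most $2\rho+\rho\log_2(4m)/\delta$.

**Remark 9 (Average budgets).** Pandit et al. also study budgets averaged over a known context distribution $\mathcal D$. Suppose $\mathcal D$ has finite support. Let $p$ be a policy, and average all inner products, errors and sums over actions under $\mathcal D$, including those in Assumptions 1 and 2. Theorem 8 then holds with the same proof.

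## 6 Lower Bounds

In this section $\delta\in[0,1/2]$ and every budget is $1/2$. Action $0$ is a *fallback*, with loss $1$ and all costs equal to $1/2-\delta$. Actions $1,\dots,K-1$ are *risky* and have loss $0$. These values are noiseless and known to the learner, and Assumption 2 always holds. We have not optimized the constants.

A reduction *guarantees violation $V$* if $\mathrm{Viol}\le V$ whenever Assumptions 1 and 2 hold.

### 6.1 Memoryless rules with one context

With a single context, average and per-context budgets coincide. The next example therefore applies to both settings of Pandit et al.

**Proposition 10 (Rotating false alarms).** Let $K=2$, with one context. Suppose a memoryless reduction guarantees violation $V\le\frac14\min\{T,\sqrt{mUT}\}$. Then some instance and estimates satisfying Assumptions 1 and 2 give
$$\mathrm{Reg}\ge\tfrac18\min\{T,\sqrt{mUT}/\delta\}.$$

*Proof.* Let $\eta=\frac12\min\{1,\sqrt{mU/T}\}$. In model $i$, the risky action costs $1/2+\eta$ for budget $i$ and $1/2$ for the others. Let $u_{t,i}$ be the probability of the fallback in round $t$ when the oracles report model $i$.

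If model $i$ is true and is always reported, the oracle error is zero. The guarantee then forces
$$\sum_t\big(\eta-(\eta+\delta)u_{t,i}\big)\le V\le T\eta/2.$$

Now let all true risky costs be $1/2$, so that $\mathrm{OPT}_t=0$. For a shift $\sigma$, let the oracles report model $t+\sigma\bmod m$ in round $t$. Each oracle has error at most $\eta^2(T/m+1)\le U$. Averaged over $\sigma$, the regret is
$$\frac1m\sum_{i,t}u_{t,i}\ge\frac{T\eta}{2(\eta+\delta)}\ge\frac18\min\{T,\sqrt{mUT}/\delta\}.\qquad∎$$

### 6.2 The tournament

**Blocks.** Fix $\eta\in(0,1/4]$ and put $\theta=\eta/(\eta+\delta)$. A *block* consists of $n$ consecutive rounds and a set of *active* budgets. For an inactive budget, every action has the noiseless cost $1/2-\delta$. For every active budget, risky action $a$ has mean cost
$$\tfrac12+\eta+\eta z_t(a),\qquad z_t\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_{K-1}\}.$$
We set $z_t(0)=0$. When a risky action is played, all active budgets report the same Bernoulli draw. A round with no active budget is *idle*.

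If $z_t=-\mathbf e_a$ for some $a$, then $\mathrm{OPT}_t=0$ and the regret of the round is $p_t(0)$. If $z_t=0$, or if $z_t=+\mathbf e_a$ and $K\ge3$, then $\mathrm{OPT}_t=\theta$.

A block is *null* if $z_t=0$ throughout. In a null block, each active budget has violation
$$v=\sum_t\big(\eta-(\eta+\delta)p_t(0)\big)^+=n\eta-(\eta+\delta)\sum_t\min\{p_t(0),\theta\}.\tag{5}$$

**Tournaments.** A tournament of depth $L$ has $2^L$ budgets, labelled by $u\in\{0,1\}^L$, and a *winner* $\omega\in\{0,1\}^L$. It consists of $L$ blocks. In block $\ell$, budget $u$ is active if $u_{<\ell}=\omega_{<\ell}$ and $u_\ell=0$. The block is null if $\omega_\ell=0$. If $\omega_\ell=1$, it is *planted*, meaning that $z_t$ may be nonzero. We use three properties.

- **(P1)** The active sets up to and including block $\ell$ do not depend on $\omega_\ell$.
- **(P2)** The winner is active in every block with $\omega_\ell=0$.
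- **(P3)** Each budget is active in at most one planted block, since such a block marks its first disagreement with $\omega$.

**Parameters.** For positive integers $k,L$, let $g=\lceil2^{-26}kL\rho^2/V^2\rceil$. Call $(k,L,V)$ *admissible* if
$$m\ge kg2^L\qquad\text{and}\qquad 2^{10}kLKU\le V\le2^{-10}T.$$
For an admissible triple, set
$$k_0=\lceil k/2\rceil,\qquad n=\Big\lfloor\frac{T}{2k_0gL}\Big\rfloor,\qquad \eta=\frac{32V}{k_0Ln},\qquad q=\min\Big\{1,\frac{2^{-11}KU}{n\eta^2}\Big\}.$$
Appendix B verifies that $n\ge1$, $\eta\le1/4$, $q\ge T^{-2}$, and
$$\frac{qgV}{\eta+\delta}\ge2^{-34}\min\{T,\Psi(kL,V)\}.\tag{6}$$
It also verifies that $q=1$ when $k=1$ and $V\le2^{-13}\rho\sqrt L$.

### 6.3 Reductions with bounded recall

**Theorem 11 (Price of short memory).** Let $(k,L,V)$ be admissible. Suppose a reduction with recall $H=\lceil T/k\rceil$ guarantees violation $V$. Then some instance and estimates satisfying Assumptions 1 and 2 give
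$$\mathrm{Reg}^+\ge2^{-34}\min\{T,\Psi(kL,V)\}.$$

*Proof.* Take $x_t=t$. Lay out $k_0$ slots of $gLn$ rounds each, with $H-1$ idle rounds between consecutive slots. The slots use at most $T/2$ rounds, and so do the gaps. All remaining rounds are idle.

Form $k_0$ disjoint groups of $g2^L$ budgets. To *run* a group in a slot is to hold $g$ consecutive tournaments on its budgets, with winners $\boldsymbol\omega=(\omega^1,\dots,\omega^g)$. The oracles always report the means that correspond to $z_t=0$.

Because of the gaps, the distributions played in slot $s$ depend only on $s$, on the group $i$ run there, and on $\boldsymbol\omega$. Let $v_{s,i,j,\ell}(\boldsymbol\omega)$ be the quantity (5) in block $\ell$ of tournament $j$. By (P1), it does not depend on $\omega^j_\ell$.

*Repeating one group.* Run group $i$ in every slot, with $z_t=0$ throughout. The estimates are then exact, so the guarantee and (P2) give
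$$\sum_{s,\ell}\mathbf 1\{\omega_\ell^j=0\}\,v_{s,i,j,\ell}(\boldsymbol\omega)\le V.$$
Averaging over a uniform $\boldsymbol\omega$ yields
$$\sum_{s,\ell}\mathbb E\,v_{s,i,j,\ell}\le2V\qquad\text{for all }i,j.\tag{7}$$

*Rotating the groups.* Now run group $s+\sigma\bmod k_0$ in slot $s$, for a uniform shift $\sigma$. In each planted block, select the $\lceil qn\rceil$ rounds with the largest $p_t(0)$. In those rounds set $z_t=-\mathbf e_a$, where $a$ is the least likely risky action. Elsewhere set $z_t=0$. These choices change neither the estimates nor the played distributions.

By (P3), each oracle has error at most $\lceil qn\rceil\eta^2/(K-1)\le U$. By (5), a planted block contributes at least $q\sum_tp_t(0)\ge q(n\eta-v)/(\eta+\delta)$ to $\mathrm{Reg}^+$. Each block is planted with probability $1/2$, independently of its $v$. Therefore (7) gives
$$\mathbb E\,\mathrm{Reg}^+\ge\frac{q\,(k_0gLn\eta-2gV)}{2(\eta+\delta)}=\frac{15\,qgV}{\eta+\delta}.$$
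Some $(\sigma,\boldsymbol\omega)$ attains at least the mean, and (6) completes the proof. ∎

At $V=\rho$, take $L=1$ and $k=\lfloor\sqrt m/2\rfloor$. For $4\le m\le cT/(KU)$, with $c$ a small universal constant, every memoryless reduction then has regret $\Omega(\min\{T,\sqrt m\,\rho/\delta\})$.

### 6.4 Arbitrary learners

A general learner sees the contexts and the feedback, and it knows the function classes. We must now hide from it whether a block is planted.

Each context will contain a fresh table $(z_t^1,\dots,z_t^M)$ of independent entries. An entry is $0$ with probability $1-q$, and is otherwise uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_{K-1}\}$. A planted block uses $z_t=z_t^J$ for a secret uniform index $J\in[M]$. A null block displays the tables but does not use them.

**Lemma 12 (Hidden planting).** Suppose that $T\ge2^{20}$, $n,K\le T$, $q\ge T^{-2}$, $M\ge T^{20}$, and $nq\eta^2\le(K-1)\log M/200$. Fix any learner, and let $\bar v$ be its expected violation (5) in a null block. Then in a planted block,
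$$\mathbb E\sum_tp_t(0)\ge\frac{\frac34n\eta-\bar v}{\eta+\delta},\qquad \mathbb E\sum_tp_t(0)\,\mathbf 1\{z_t=-\mathbf e_a\text{ for some }a\}\ge\frac q2\cdot\frac{\frac34n\eta-\bar v}{\eta+\delta}.$$

The proof is in Appendix B.

**Theorem 13 (Price of many budgets).** Let $N\ge T^{40}$ and $U=\log N$, and let $(1,L,V)$ be admissible. There are classes $\mathcal F_0,\dots,\mathcal F_m$, each of size at most $N$, with the following property. Suppose a learner has $\mathbb E\,\mathrm{Viol}\le V$ on every instance with $f_i^*\in\mathcal F_i$, margin $\delta$ and obliviously drawn contexts. Then on some such instance,
$$\mathbb E\,\mathrm{Reg}^+\ge2^{-34}\min\{T,\Psi(L,V)\}.$$
If $K\ge3$ and $V\le2^{-13}\rho\sqrt L$, the same bound holds for $\mathbb E\,\mathrm{Reg}$.

*Proof.* Let $M=\lfloor\sqrt N\rfloor$. Then $M\ge T^{20}$ and $\log M\ge U/3$. Together with admissibility and the definition of $q$, this gives the hypotheses of Lemma 12.

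Hold $g$ consecutive tournaments on disjoint sets of budgets, followed by idle rounds. All winners and all secret indices are independent and uniform. A context lists the level $\ell$, the active set and a table.

By (P3), a cost function is specified by the level and secret index of its one planted block, or by having no such block. So $LM+1\le N$ functions per budget suffice. The loss function is fixed.

Condition on the history before block $\ell$ of tournament $j$. The bit $\omega^j_\ell$ and the secret index of that block are still independent and uniform. Let $\bar v_{j,\ell}$ be the conditional expectation of (5) when the block is null. By (P2), the winner of tournament $j$ has expected violation $\frac12\sum_\ell\mathbb E\bar v_{j,\ell}$. Hence $\sum_\ell\mathbb E\bar v_{j,\ell}\le2V$. The second bound of Lemma 12 and $Ln\eta=32V$ now give
$$\mathbb E\,\mathrm{Reg}^+\ge\sum_{j,\ell}\frac q4\cdot\frac{\frac34n\eta-\mathbb E\bar v_{j,\ell}}{\eta+\delta}\ge\frac{22\,qgV}{4(\eta+\delta)}.$$
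The first claim follows from (6).

For the second claim, we have $q=1$ and $K\ge3$. In a planted block, $\sum_t\mathrm{OPT}_t$ has mean $n\theta/2$. By the first bound of Lemma 12, the expected signed regret there is at least $(n\eta/4-\bar v)/(\eta+\delta)$. In a null block it is at least $-\bar v/(\eta+\delta)$, by (5). In idle rounds it is nonnegative. Thus
$$\mathbb E\,\mathrm{Reg}\ge\sum_{j,\ell}\frac{n\eta/8-\mathbb E\bar v_{j,\ell}}{\eta+\delta}\ge\frac{2gV}{\eta+\delta},$$
and (6) applies again. ∎

### 6.5 Matching the bounds

**Corollary 14 (Optimal rates).** There is a universal $c>0$ for which the following holds. Let $m\ge4$, $k\in[m]$ and $\delta\in[0,1/2]$. Suppose that $\rho\sqrt k\le V\le cT$ and $\rho\le\Psi(kL_k,V)\le cT$.

1. Among reductions with recall $\lceil T/k\rceil$ that guarantee violation $V$, the least worst-case $\mathrm{Reg}^+$ is $\Theta(\Psi(kL_k,V))$. For $k=m$, this is also the optimum among memoryless reductions.
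2. Let $k=1$, $N\ge\max\{m,T^{40}\}$ and $U=\log N$. Among all learners with $\mathbb E\,\mathrm{Viol}\le V$, the minimax $\mathbb E\,\mathrm{Reg}^+$ over classes of size at most $N$ is $\Theta(\Psi(\log m,V))$.

*Proof.* For the upper bounds, apply Theorem 8 with target $V/4$. In part 2, use oracles with failure probability $1/T$, whose error is $O(\log N)$.

For the lower bounds, set $k'=\min\{k,\lfloor m/4\rfloor\}$ and $L=\lfloor\log_4(m/k')\rfloor\ge1$. Then $kL_k/42\le k'L\le kL_k$. Since $V^2\ge k'\rho^2$, we have $g\le L$, and so $k'g2^L\le k'4^L\le m$. Also $k'LKU/V\le\Psi(kL_k,V)/T\le c$. Thus $(k',L,V)$ is admissible. A reduction with recall $\lceil T/k\rceil$ also has recall $\lceil T/k'\rceil$, so Theorems 11 and 13 apply. ∎

When $\Psi<\rho$, Theorem 8 already gives regret $O(\rho)$, the bound of unconstrained SquareCB. At the violation level $V=\rho$ of Pandit et al., part 2 gives regret $\Theta(\rho\log m/\delta)$ whenever this is at most a small multiple of $T$.

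Finally, let $\delta$ be a positive constant, $N\ge\max\{m,T^{40}\}$, and $K\log N\log m$ at most a small multiple of $T$. Apply Theorem 13 with $L=\lfloor\log_2m\rfloor$ and $V=2^{-13}\rho\sqrt L$, so that $g=1$. Apply Theorem 8 with $k=1$ and $V=\rho\sqrt L$. Together they show that the minimax value of the larger of expected regret and expected violation is
$$\Theta\big(\sqrt{KT\log N\cdot\log m}\big).$$
For $K\ge3$, this holds for signed regret as well. Since $N\ge m$, a union bound would change $\log N$ by only a constant factor, so it cannot account for this rate.

## 7 Conclusion

With $m$ budgets, the regression error in the cancellation-free guarantee is in effect multiplied by $\log m$, and no learner avoids this. A reduction that keeps only the current estimates pays a factor $m$. One that keeps $T/k$ rounds pays $k\log(4m/k)$. Recording past excess, with no credit for slack, is enough to attain the optimal rate.

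Theorem 13 uses contexts that are not i.i.d. and noise that is shared among the costs. We have not determined whether the multiplicative logarithm remains without these features.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Proposition 5

The objective (1) is strictly convex in $p$ and diverges at the boundary of the simplex. It is jointly continuous in $(p,\mu,\tau)$ in the interior. For $(\mu,\tau)$ in a compact set, the minimizers stay away from the boundary. Hence $p^{\mu,\tau}$ is unique and continuous in $(\mu,\tau)$.

In case 2, $h_t(p^{\mu,\tau_0})-\tau_0$ changes sign on $[0,1]$. In case 3, $h_t(p^{1,\tau})-\tau$ is nonnegative at $\tau_0$, and it is negative for large $\tau$ because $h_t$ is bounded. In both cases a least root exists by continuity. The two stated relations hold in each case by definition. ∎

### A.2 Proof of Lemma 6

We drop the index $t$. For a distribution $\pi$, let $W(\pi)=\sum_a\pi(a)/p(a)\ge1$. By Cauchy–Schwarz and $\pi(a)^2\le\pi(a)$,
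$$|\langle\pi,\hat f_i-f_i\rangle|\le\sqrt{W(\pi)e_i}.\tag{8}$$

***Step 1: optimality.*** Suppose $F$ is convex and $p$ minimizes $F-\beta\sum_a\log p(a)$. The directional derivative towards $\pi$ is nonnegative, so $F(\pi)-F(p)\ge\beta(W(\pi)-K)$. Apply this to (1) and use $\mu(h(p)-\tau)=0$. For every $\pi$,
$$(1-\mu)\Big[\langle p-\pi,\hat f_0\rangle+\frac{\epsilon W(\pi)}{K}-\epsilon\Big]+\mu\Big[\frac{\tau W(\pi)}K-h(\pi)\Big]\le0.\tag{9}$$

***Step 2: comparators with slack.*** Suppose that for some $s>0$,
$$\langle\pi,f_i\rangle\le b_i+\nu-\kappa-s\qquad\text{for all }i\in[m].$$
By (8) and the inequality $(x-s)^+\le x^2/(4s)$,
$$h(\pi)\le\frac{W(\pi)E}{4s}.\tag{10}$$

***Step 3: the merged constraint.*** In cases 1 and 2 of Definition 4, $h(p)\le\tau_0$. In case 3, $\mu=1$. Take $\pi=p^s$, for which Step 2 applies with $s=D-\kappa\ge D/2$. Then (9) and (10) give $h(p)=\tau\le KE/(2D)$. This proves (2).

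***Step 4: the loss.*** Fix any $s>KE/(4\tau_0)$ and put $\alpha=(\kappa+s)/D$. We show that the regret of the round is at most $\epsilon+Ke_0/\epsilon+\alpha$. This is immediate if $\alpha\ge1$.

Otherwise let $\pi=(1-\alpha)p^*+\alpha p^s$, where $p^*$ attains $\mathrm{OPT}$. For every $i\in[m]$,
$$\langle\pi,f_i\rangle\le b_i-\alpha\delta\le b_i+\nu-\alpha D=b_i+\nu-\kappa-s.$$
By (10), the second bracket in (9) is strictly positive. So $\mu<1$ and the first bracket is nonpositive. Using (8) and $|\langle p,\hat f_0-f_0\rangle|\le\sqrt{e_0}$,
$$\langle p-\pi,f_0\rangle\le\epsilon-\frac{\epsilon W(\pi)}K+2\sqrt{W(\pi)e_0}\le\epsilon+\frac{Ke_0}\epsilon.$$
Also $\langle\pi-p^*,f_0\rangle\le\alpha$. Letting $s$ decrease to $KE/(4\tau_0)$ proves (3). ∎

## Appendix B. Proofs for Section 6

### B.1 The parameters of the tournament

Admissibility gives $T\ge2^{20}kLKU$ and
$$\frac{gV}{T}\le\frac VT+\frac{kLKU}{V}\le2^{-9}.$$
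Since $kL\le V$, it follows that $2k_0gL\le2^{-8}T$. Hence $n\ge T/(4k_0gL)\ge1$, and
$$\eta\le\frac{128gV}{T}\le\frac14,\qquad n\eta^2=\frac{32V\eta}{k_0L}\le\frac{2^{13}gV^2}{kLT}.\tag{11}$$
From $n\eta^2\le T$ and $T\ge2^{20}$ we get $q\ge T^{-2}$.

By (11) and the definition of $g$,
$$qg\ge\min\Big\{g,\frac{2^{-24}kL\rho^2}{V^2}\Big\}\ge\frac{2^{-26}kL\rho^2}{V^2},\qquad \eta+\delta\le128\Big(\frac VT+\delta+\frac{kL\rho^2}{VT}\Big).$$
Therefore
$$\frac{qgV}{\eta+\delta}\ge2^{-33}\Big(\frac1{\Psi(kL,V)}+\frac1T\Big)^{-1},$$
which implies (6).

If $k=1$ and $V\le2^{-13}\rho\sqrt L$, then $g\le2^{-25}L\rho^2/V^2$. By (11), $n\eta^2\le2^{-12}KU$, so $q=1$. ∎

### B.2 Proof of Lemma 12

Number the rounds of the block $1,\dots,n$, and include the learner's random seed in its history. Let $P_0$ be the law of the interaction in a null block. Let $P_j$ be its law in a planted block with $J=j$.

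Call round $t$ a *$j$-hit* if $z_t^j(a_t)\ne0$. Set
$$n_0=\Big\lceil\frac{\log M}{24\eta^2}\Big\rceil\le\frac{\log M}{12\eta^2},\qquad \varepsilon=M^{-1/4}\le T^{-5}.$$

***Step 1: truncated likelihood ratios.*** Let $Y_{j,t}$ be the likelihood ratio of $P_j$ to $P_0$ through round $t$, frozen after the $n_0$-th $j$-hit. Let $Z_{j,t}=Y_{j,t}$ if fewer than $n_0$ such hits have occurred by round $t$, and let $Z_{j,t}=0$ otherwise.

Put $\gamma=1/2+\eta$. If $a_t$ is risky and the observed bit is $y_t$, let $\xi_t=\eta(y_t-\gamma)/(\gamma(1-\gamma))$. If $a_t=0$, let $\xi_t=0$. Then
$$Y_{j,t}-Y_{j,t-1}=Z_{j,t-1}\,z^j_t(a_t)\,\xi_t.\tag{12}$$
Under $P_0$, given the past, the current table and $a_t$, the variable $\xi_t$ has mean zero and second moment at most $6\eta^2\le1$. Dividing $Y_{j,t}^2$ by $1+6\eta^2$ at each of the first $n_0$ hits therefore gives a supermartingale. Hence
$$\mathbb E_0Z_{j,t}^2\le\mathbb E_0Y_{j,t}^2\le(1+6\eta^2)^{n_0}\le\sqrt M.$$

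***Step 2: a fresh table averages out.*** Let $\phi$ map table entries to $[-1,1]$, and let $\bar\phi$ be its mean. The entries of the round-$t$ table are independent of each other and of the past. A variance computation and Step 1 give
$$\mathbb E_0\Big|\frac1M\sum_jZ_{j,t-1}\big(\phi(z_t^j)-\bar\phi\big)\Big|\le\Big(\frac{M\sqrt M}{M^2}\Big)^{1/2}=\varepsilon.\tag{13}$$
If $a_t$ selects $\phi$ from $K$ fixed functions, summing (13) over those functions gives the bound $K\varepsilon$.

***Step 3: the mixture stays close to the null.*** Write $\bar Y_t$ and $\bar Z_t$ for the averages over $j$. For each $a$, the function $z\mapsto z(a)$ has mean zero. So (12) and Step 2 give
$$\mathbb E_0|\bar Y_t-1|\le nK\varepsilon\qquad\text{for all }t\le n.$$

Next, $Y_{j,t}-Z_{j,t}$ is nonnegative. Its $P_0$-mean is the $P_j$-probability of at least $n_0$ hits by round $t$. Apply Markov's inequality to the number of hits capped at $n_0$, and then apply Step 2 to $z\mapsto|z(a_t)|$. Since $\mathbb E_0\bar Z_{s-1}\le1$,
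$$\mathbb E_0[\bar Y_t-\bar Z_t]\le\frac1{n_0}\sum_{s\le t}\mathbb E_0\Big[\frac1M\sum_jZ_{j,s-1}|z_s^j(a_s)|\Big]\le\frac n{n_0}\Big(\frac q{K-1}+K\varepsilon\Big)\le\frac{24}{200}+nK\varepsilon.$$
Combining the two bounds,
$$\mathbb E_0|\bar Z_t-1|\le0.12+2T^{-3}\le\tfrac18.\tag{14}$$

***Step 4: transferring the fallback probability.*** Let $u_t=\min\{p_t(0),\theta\}$. Let $\phi$ take values in $[0,1]$, with $\bar\phi\ge8\varepsilon$. A change of measure, followed by (13) and (14), gives
$$\begin{aligned}
\frac1M\sum_j\mathbb E_j[p_t(0)\phi(z_t^j)]
&\ge\mathbb E_0\Big[u_t\cdot\frac1M\sum_jZ_{j,t-1}\phi(z_t^j)\Big]\\
&\ge\bar\phi\,\mathbb E_0[u_t\bar Z_{t-1}]-\theta\varepsilon\\
&\ge\bar\phi\,\big(\mathbb E_0u_t-\theta/4\big).
\end{aligned}$$
By (5), $\sum_t\mathbb E_0u_t=(n\eta-\bar v)/(\eta+\delta)$. Sum over $t$. Taking $\phi\equiv1$ gives the first claim. Taking $\phi$ to be the indicator of $\{-\mathbf e_1,\dots,-\mathbf e_{K-1}\}$, whose mean is $q/2\ge8\varepsilon$, gives the second. ∎
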